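# On the storage capacity of Restricted Boltzmann Machines with strongly selective hidden units

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a Restricted Boltzmann Machine with $N$ visible spins retrieves $\alpha N$ independent binary patterns in equilibrium. The hidden potential may be $\tau^2/2$ plus any convex term that is subquadratic at $+\infty$. We work in the limit of strongly selective units: after $N\to\infty$, the variance $\sigma^2$ of the energy that one unit assigns to a random configuration tends to zero. For bounded $\alpha\sigma^2$, we prove that the crosstalk becomes a mixed $p$-spin glass whose mixture is the Hermite spectrum of the unit. Retrieval occurs if the susceptibility of this glass exceeds one, and fails if it is below one. Replica symmetry is not assumed. In this limit no prior of the class retrieves beyond $\alpha=2\ln2/\sigma^2$. Rectified linear units with bias $\eta\to-\infty$ attain this bound at zero temperature, with capacity $\alpha_c\sim\frac{\sqrt{2\pi}\ln2}{3}|\eta|^5e^{\eta^2/2}$. This exceeds the replica-symmetric prediction by a factor of order $\eta^2$. At a fixed temperature $0<T<1$ their capacity grows only as $\eta^2$, and that of their symmetric version as $\eta^4$, both with explicit constants.

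## I. Introduction

An associative memory stores many patterns in one set of connections, and its capacity is limited by the interference between them. In the Hopfield model [1,2] this crosstalk destroys retrieval at about $0.14$ patterns per neuron. The same model is a Restricted Boltzmann Machine (RBM) with Gaussian hidden units [3]. It is therefore natural to ask how much can be gained by changing the hidden prior, and which property of the prior sets the gain.

Most of what is known comes from the replica-symmetric (RS) ansatz. Barra, Genovese, Sollich and Tantari studied priors between the binary and the Gaussian one [4]. Tubiana and Monasson treated rectified linear units (ReLUs) at zero temperature [5], and Ota and Taki treated polynomial activations [6]. Bonnaire, Catania, Decelle and Seoane [7] compared several priors at all temperatures. They found that capacity improves markedly when a negative bias silences the units that do not match the input. They left open the validity of replica symmetry for rectified units. In the Hopfield model the predicted corrections to the RS capacity are small [8], and one might expect the same here.

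Rigorous results mostly concern Gaussian hidden units. Retrieval at small load is well understood [9,10], and other priors have been treated in the paramagnetic phase [11]. A formula for the Hopfield free energy with Gaussian patterns was recently announced [12]. Ali, Boursier, Chen, Ho, Issa and Mourrat obtained the free energy for binary patterns at every load [13]. They conjecture that a nonzero optimal field in their formula corresponds to retrieval. To our knowledge, no asymptotically sharp retrieval threshold has been proved for rectified units, or for any general class of priors.

This article solves the problem for a class of log-concave priors in the regime singled out by [7], where the hidden units are strongly selective and the capacity is large. We obtain the free energy, the retrieval threshold and the overlaps under the Gibbs measure. The capacity is governed by the variance of the *energy* of a hidden unit, whereas the RS theory at zero temperature uses the mean square of its *activation*. For rectified units the ratio of the two diverges with the bias, and so does the error of the RS capacity.

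Several ingredients have precedents. The link between many-body Hopfield models, $p$-spin glasses and the random energy model appears in [14,15]. Spin glasses with an added Curie–Weiss term were solved in [16,17]. The concavity of the Parisi functional in the squared field, and its use to reduce several patterns to one, are in [13]. The main new step is the control of the strongly activated hidden units. They can be extensively many, and they depend on the same weights as the crosstalk.

## II. Definition of the model

Let $s\in\{-1,1\}^N$ and $P=\lfloor\alpha N\rfloor$, and let the weights $w_{i\mu}$ be independent uniform signs. The overlaps, hidden inputs and Hamiltonian are

$$
m_\mu(s)=\frac1N\sum_iw_{i\mu}s_i,\qquad h_\mu=\sqrt N\,m_\mu,\qquad \mathcal H(s,\tau)=\sum_{\mu=1}^P\big[V(\tau_\mu)-\tau_\mu h_\mu(s)\big].
$$

We take $V(\tau)=\tau^2/2+V_0(\tau)$. Here $V_0$ is convex and lower semicontinuous, may take the value $+\infty$, and is $o(\tau^2)$ as $\tau\to+\infty$. At inverse temperature $\beta=1/T$, integrating out a hidden unit gives

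$$
U(h)=\frac1\beta\ln\int e^{\beta(h\tau-V(\tau))}\,d\tau+\text{const}.
$$

At $\beta=\infty$, expressions of this type are read as maxima. The derivative $U'$ is the activation function. We use only the following properties, and call any $U$ that has them *admissible*:

$$
U\text{ is convex},\qquad U'\text{ is 1-Lipschitz},\qquad U(h)\sim h^2/2\ \text{ as }h\to+\infty. \tag{1}
$$

The second property follows from the Brascamp–Lieb inequality, or from convex duality at $\beta=\infty$.

Throughout, $z$ is a standard Gaussian variable. We choose the constant so that $\mathbb EU(z)=0$, and set

$$
\sigma^2=\mathbb EU(z)^2,\qquad J^2=\alpha\sigma^2 .
$$

The free energy of a set $A$ of configurations, with the sign reversed, is

$$
f_N(A)=\frac1{\beta N}\ln\sum_{s\in A}\exp\Big(\beta\sum_\mu U(h_\mu(s))\Big).
$$

We write $f_N$ when $A$ is the whole cube. If $f_N(A)\le f_N-c$ with $c>0$, then $A$ has exponentially small Gibbs weight. At $T=0$ it contains no ground state.

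**The effective glass.** With $\mathrm{He}_k$ the Hermite polynomials, put

$$
\xi(q)=\sum_{k\ge1}a_kq^k,\qquad a_k=\frac{\alpha}{k!}\big(\mathbb E\,U(z)\mathrm{He}_k(z)\big)^2,
$$

so that $\xi(1)=J^2$. Let $H$ be the centered Gaussian process with $\mathbb EH(s)H(s')=N\xi(s\cdot s'/N)$. For independent copies $y_i$ of a symmetric random variable $y$ of finite variance, let

$$
\mathcal P_N(y)=\frac1{\beta N}\mathbb E\ln\sum_se^{\beta(H(s)+\sum_iy_is_i)},\qquad \mathcal P(y)=\lim_{N\to\infty}\mathcal P_N(y).
$$

The limit is given by the Parisi formula. We write $p(t)$ for its value when $y=\pm t$. The function $p$ is even, convex and 1-Lipschitz, and it is concave as a function of $t^2$ (Appendix B).

**Order of limits.** A *selective sequence* is a sequence of triples $(U,\alpha,\beta)$, with $U$ admissible, along which $\sigma\to0$ and $\beta\to\bar\beta\in(0,\infty]$. We omit its index. An event holds *with high probability* (whp) if, for every sufficiently late term of the sequence, its complement has probability exponentially small as $N\to\infty$. The notation $X\le Y+o(1)$ means that $X\le Y+\delta$ whp for each $\delta>0$. Thus $N\to\infty$ is always taken first, and statements about one or two patterns hold simultaneously for all choices of those patterns.

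A selective sequence is *regular* if $J$ is bounded and $p$ converges pointwise to a limit $\bar p$. When $J$ is bounded, a regular subsequence always exists. The *susceptibility* of a regular sequence is

$$
\chi=\lim_{t\to0}\frac{2\,(\bar p(t)-\bar p(0))}{t^2}\in(0,\infty].
$$

**Retrieval.** We use three notions.

- The sequence *retrieves* if $f_N(\max_\mu|m_\mu|\le\delta)\le f_N-c$ whp for some $\delta,c>0$.
- It *fails to retrieve* if, for every $\delta>0$, there is $c>0$ with $f_N(\max_\mu|m_\mu|\ge\delta)\le f_N-c$ whp.
- It retrieves *pure states of overlap* $m_*>0$ if, for every $\delta>0$, there is $c>0$ such that whp the complement of the following set has free energy at most $f_N-c$:

$$
\bigcup_\mu\Big\{\big||m_\mu|-m_*\big|\le\delta,\ \max_{\nu\ne\mu}|m_\nu|\le\delta\Big\}.
$$

Section III gives the phase diagram for a generic prior. Section IV evaluates it for rectified units and compares it with the RS theory. The proofs are in Appendices A–D.

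## III. Selective hidden units: phase diagram for a generic prior

### A. Free energy

**Theorem 1.** *Along a selective sequence with bounded $\alpha\sigma^2$,*

$$
f_N=\max_{t\ge0}\Big[p(t)-\frac{t^2}2\Big]+o(1).
$$

The prior enters in two ways. Its tail produces the Curie–Weiss term $-t^2/2$, and the Hermite spectrum of $U$ determines the glass that competes with it.

### B. The retrieval threshold

**Theorem 2.** *Consider a regular sequence.*

*(a) If $\chi<1$, it fails to retrieve. Moreover, for every pattern $\mu$ and $0\le m<m'\le1$,*

$$
f_N(m\le m_\mu\le m')=\mathcal L(m)+o(1),\qquad \mathcal L(m)=\frac{m^2}2+\inf_r\,[\bar p(r)-rm],
$$

*and $\mathcal L$ is strictly decreasing on $[0,1]$.*

*(b) If $\chi>1$, it retrieves. Every maximizer $m_*\ge0$ of $\bar p(t)-t^2/2$ is positive. For every pattern $\mu$ and every $\delta>0$,*

$$
f_N(|m_\mu-m_*|\le\delta)=f_N+o(1).
$$

*(c) If $\chi>1$ and $\bar\beta<\infty$, then $m_*$ is unique and the sequence retrieves pure states of overlap $m_*$.*

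In the Hopfield phase diagram, a wide band of metastable recall lies beyond the equilibrium transition. Part (a) shows that there is no such band in the selective limit. Once $\chi<1$, the limiting free-energy profile has no local optimum at positive overlap.

### C. Bounds that hold for every prior

Let $\Delta_T=\max_t[T\ln\cosh(t/T)-t^2/2]$. This is positive for $T<1$, and $\Delta_0=1/2$.

**Theorem 3.** *A selective sequence fails to retrieve if $\liminf\alpha\sigma^2>2\ln2$, the value $+\infty$ included. If its limiting temperature is $T\in[0,1)$, it retrieves whenever $\limsup\alpha\sigma^2<\Delta_T^2/(2\ln2)$.*

Below $T=1$, the capacity of a selective unit is therefore always of order $1/\sigma^2$. The shape of the activation affects only the constant, which cannot exceed $2\ln2$.

## IV. Rectified linear units with a large negative bias

The truncated Gaussian prior of [5,7] has $V_0(\tau)=-\eta\tau$ for $\tau\ge0$, and $V_0=+\infty$ otherwise. At $T=0$ it gives $U(h)=\frac12(h+\eta)_+^2+\text{const}$, whose variance is

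$$
\sigma_\eta^2\sim\frac{6}{\sqrt{2\pi}}\,|\eta|^{-5}e^{-\eta^2/2}\qquad(\eta\to-\infty). \tag{2}
$$

The next statement covers fixed temperatures, zero temperature and the crossover between them.

**Proposition 4.** *Let $\eta\to-\infty$ and $\beta\to\bar\beta\in(0,\infty]$. Suppose that $\alpha T^2/\eta^2\to b^2$ and $\alpha\sigma_\eta^2\to g^2$, with $b,g$ finite. Then the sequence is regular, and*

$$
\bar p(t)=\inf_{0<\lambda<\bar\beta}\varphi_\lambda(t),\qquad \varphi_\lambda(t)=\frac1\lambda\,\mathbb E\ln2\cosh\lambda(t+bz)+\frac{\lambda g^2}2 .
$$

*If $g>0$, then $\bar\beta=\infty$ and $\chi=\lambda_0\,\mathbb E\,\mathrm{sech}^2(\lambda_0bz)$, where $\lambda_0$ minimizes $\varphi_\lambda(0)$. In all cases, retrieval is of pure states when $\chi>1$.*

The crosstalk is thus the sum of a random field of strength $b$ and a random energy model of strength $g$.

### A. Zero temperature

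Let $S(m)$ be the entropy, in nats, of a spin with mean $m$.

**Theorem 5.** *Let $T=0$ and $\eta\to-\infty$, and suppose that $\alpha/\alpha_c\to a\in[0,\infty]$, where*

$$
\alpha_c=\frac{\sqrt{2\pi}\,\ln2}{3}\,|\eta|^5e^{\eta^2/2}.
$$

*If $a>1$, the machine fails to retrieve. If $a<1$, it retrieves pure states whose overlap is determined by*

$$
a=\frac{S(m_*)}{\ln2}\Big(\frac{m_*}{\operatorname{artanh}m_*}\Big)^2 ,
$$

*with $m_*=1$ at $a=0$.*

Since $\alpha_c\sigma_\eta^2\to2\ln2$, rectified units attain the bound of Theorem 3. The overlap vanishes continuously at the threshold.

For comparison, the RS free energy of [7] reduces at $T=0$ to that of the Hopfield model, with $\alpha$ replaced by $\alpha\,\mathbb E(z+\eta)_+^2$. It predicts a discontinuous transition, and no retrieval solution at all beyond

$$
\alpha_c^{\rm RS}\approx\frac{0.138}{\mathbb E(z+\eta)_+^2}\approx0.173\,|\eta|^3e^{\eta^2/2}.
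$$

The true capacity is asymptotically larger by a factor of about $3.35\,\eta^2$. When $\alpha_c^{\rm RS}\ll\alpha\ll\alpha_c$, the RS equations have no memory state, yet every ground state has overlap $1-o(1)$, in absolute value, with a pattern.

### B. Positive temperature

**Theorem 6.** *Fix $T\in(0,1)$, let $\eta\to-\infty$, and suppose that $\alpha/\alpha_c\to a\in[0,\infty]$. In both cases below, the machine retrieves pure states if $a<1$ and fails to retrieve if $a>1$.*

*(i) For rectified units, $\alpha_c=x_T^2\,\eta^2$, where $\mathbb E\,\mathrm{sech}^2(x_Tz)=T$. The overlap is the positive solution of $m=\mathbb E\tanh(m/T+\sqrt a\,x_Tz)$.*

*(ii) For the symmetric potential $V_0(\tau)=|\eta||\tau|$, $\alpha_c=\eta^4/(4T^2)$.*

The exponential gain of Theorem 5 is lost at every fixed $T>0$. A silenced unit keeps a thermal activity of about $T/|\eta|$, and these small activities add up to a random field on the visible layer. Symmetrizing the potential cancels that field and leaves Sherrington–Kirkpatrick (SK) couplings.

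| Hidden unit | Limiting crosstalk | Order of $\alpha_c$ | $\lim\alpha_c\sigma^2$ |
|---|---|---|---|
| Rectified, $0<T<1$ | random field | $\eta^2$ | $T^2x_T^2$ |
| Symmetric, $0<T<1$ | SK model | $\eta^4$ | $1/2$ |
| Rectified, $T=0$ | random energy model | $\lvert\eta\rvert^5e^{\eta^2/2}$ | $2\ln2$ |

## V. Conclusion

For admissible priors in the selective limit, retrieval is the ferromagnetic instability of a spin glass that can be read off from the activation function. The capacity is at most $2\ln2/\sigma^2$, and rectified units reach this value at zero temperature. For these units the RS theory misses both the order of magnitude of the capacity and the order of the transition.

The results are asymptotic. They do not give the capacity at a fixed moderate bias, and they do not cover discrete priors. The profile in Theorem 2(a) does not detect barriers whose height per spin vanishes with $\sigma$. Finally, all statements concern equilibrium and free-energy profiles. We do not know whether a local dynamics can repair a corrupted pattern in polynomial time for $\alpha_c^{\rm RS}\ll\alpha<\alpha_c$.

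## Appendix A: Reduction of the crosstalk to a mixed $p$-spin glass

For a finitely supported real vector $t$, let $|t|$ be its Euclidean norm, and let $y_t=\sum_jt_jw_j$ with independent uniform signs $w_j$. For $M\in(0,1]$, let $U^M$ equal $U$ on $[-M\sqrt N,M\sqrt N]$ and continue along its tangents outside. For $k\in\{0,1,2\}$ and $r\in\mathbb R^k$, define

$$
\Lambda^M(r)=\frac1{\beta N}\ln\sum_s\exp\beta\Big(N\sum_{j\le k}r_jm_j+\sum_{\mu>k}U^M(h_\mu)\Big).
$$

We write $\Lambda=\Lambda^1$. In that case $U^M(h_\mu)=U(h_\mu)$.

**Proposition A.** *Along a selective sequence with bounded $J$, for fixed $M$ and bounded $r$,*

$$
\mathcal P(y_r)-o(1)\le\Lambda^M(r)\le\sup_{\|t\|_\infty\le M}\Big[\mathcal P(y_{(r,t)})-\frac{|t|^2}2\Big]+o(1).
$$

*Only the first two properties in (1) are needed.*

### 1. Preliminary reductions

Replacing $\beta$ by $\min(\beta,B)$ at fixed $U$ changes $\Lambda^M$ and $\mathcal P$ by at most $(\ln2)/B$. We may therefore assume that $\beta$ stays in a compact subset of $(0,\infty)$.

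For a fixed term of the sequence, $\Lambda^M(r)$ is a convex function of the weight matrix $W$. Consider the convex set $\|W\|_{\rm op}\le K\sqrt N$. For large $K$, its complement has exponentially small probability. On this set $\Lambda^M(r)$ is $O(N^{-1/2})$-Lipschitz for the Frobenius norm, because $\sum_\mu U'(h_\mu)^2=O(N)$. Apply Talagrand's inequality [18] to a convex Lipschitz extension. It follows that a fixed deviation of $\Lambda^M(r)$ from its mean has exponentially small probability, so it suffices to bound $\mathbb E\Lambda^M(r)$.

Below, the constants $C$ and $c$ depend only on the bounds for $\beta$, $1/\beta$, $J$ and $r$.

### 2. Splitting the hidden unit

Define $\ell>0$ by $e^{-\ell^2/2}=\sigma^2$, and set

$$
d=\ell^{-1/2},\qquad\theta=\ell+d,\qquad\varepsilon=7d,\qquad\omega=\alpha e^{-\theta^2/2}\le J^2e^{-\sqrt\ell}.
$$

Both $\varepsilon$ and $\omega/\varepsilon$ tend to zero. We claim that, for small $\sigma$,

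$$
|U|\le\varepsilon\quad\text{and}\quad|U'|\le\varepsilon\qquad\text{on }[-\theta,\theta]. \tag{A1}
$$

An interval of length $d$ inside $[-\ell+d,\ell-d]$ has Gaussian measure at least $c\,d\,\sigma^2e^{\sqrt\ell}$. Since $\mathbb EU(z)^2=\sigma^2$, it contains a point where $|U|\le d^2$. Any $h\in[-\theta,\theta]$ lies within $5d$ of two such points that are at least $d$ apart. Somewhere between them $|U'|\le2d$, so $|U'(h)|\le7d$. Then $|U(h)|\le36d^2$, which proves (A1).

Let $v(h)$ be the value of $U$ at the point of $[-\theta,\theta]$ closest to $h$, so that $|v|\le\varepsilon$. Put

$$
x=(|h|-\theta)_+,\qquad\rho(x)=\varepsilon x+\max_{0\le\tau\le M\sqrt N}\Big(\tau x-\frac{\tau^2}2\Big).
$$

For large $N$ and $|h|>\theta$, the outward slope of $U^M$ lies between $-\varepsilon$ and $\varepsilon+\min(x,M\sqrt N)=\rho'(x)$. Hence

$$
v-\varepsilon x\le U^M\le v+\rho(x). \tag{A2}
$$

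For $h=h_\mu(s)$ with $s$ fixed, and for $h=z$, the sub-Gaussian tail bound gives

$$
\mathbb P(x>u)\le2e^{-\theta^2/2-\theta u},\qquad u\ge0. \tag{A3}
$$

We shall repeatedly modify one hidden unit at a time. The bracket $\langle\cdot\rangle$ then denotes the Gibbs average with that unit removed. It is independent of the weights of that unit.

### 3. The bounded part is Gaussian

We claim that replacing $\sum_\mu v(h_\mu)$ by $H$ changes the expected free energy by $o(1)$, whatever independent terms are also present. We use Lindeberg's method [19].

Replace each process $X(s)=v(h_\mu(s))$ by a Gaussian process with the same mean and covariance. The first two derivatives of $\mathbb E\ln\langle e^{\lambda\beta X}\rangle$ at $\lambda=0$ do not change. For $0\le\lambda\le1$, the third derivative is bounded by

$$
C\,\mathbb E\big[\langle|X|^3e^{\beta|X|}\rangle\langle e^{\beta|X|}\rangle\big].
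$$

By (A2) and (A3), $\mathbb E|U(z)-v(z)|^j\le Ce^{-\theta^2/2}$ for $j=1,2$. In particular $\mathbb EX(s)^2\le C\sigma^2$ for large $N$. The third derivative is therefore at most $C\varepsilon\sigma^2$ for the original process, and at most $C\sigma^3$ for the Gaussian one. The total error per spin is $O(\varepsilon J^2)$.

The central limit theorem for $(h_\mu(s),h_\mu(s'))$ holds uniformly in $s,s'$ for the bounded Lipschitz function $v$. For large $N$, the sum of the Gaussian processes thus has mean $O(N\omega)$. Its covariance differs from that of $H$ by at most $CN\sqrt\omega$ in each entry. Gaussian interpolation bounds the resulting change per spin by $C\sqrt\omega$, which proves the claim.

### 4. Lower bound

By Jensen's inequality,

$$
\ln\langle e^{\beta(v-\varepsilon x)}\rangle\ge\ln\langle e^{\beta v}\rangle-\beta\varepsilon e^{2\beta\varepsilon}\langle x\rangle .
$$

By (A3), removing all the terms $-\varepsilon x$ costs at most $C\omega$ per spin. Together with (A2) and Step 3, this proves the lower bound.

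### 5. Decoupling the two parts

Let $\tilde v=v(\tilde h_\mu)$, where $\tilde h_\mu$ is built from an independent copy of the weights. Set $\Gamma=e^{4\beta\varepsilon}$. Write $\langle\cdot\rangle_v$ and $\langle\cdot\rangle_{\tilde v}$ for the averages tilted by $e^{\beta v}$ and $e^{\beta\tilde v}$. The density of one with respect to the other is at most $\Gamma$. Since $\rho\ge0$, Bernoulli's inequality gives

$$
\langle e^{\beta\rho}\rangle_v\le1+\Gamma\langle e^{\beta\rho}-1\rangle_{\tilde v}\le\langle e^{\beta\Gamma\rho}\rangle_{\tilde v}.
$$

Moreover $\mathbb E\ln\langle e^{\beta v}\rangle=\mathbb E\ln\langle e^{\beta\tilde v}\rangle$. Therefore

$$
\mathbb E\ln\langle e^{\beta(v+\rho)}\rangle\le\mathbb E\ln\langle e^{\beta(\tilde v+\Gamma\rho)}\rangle .
$$

We make this replacement for every unit.

Next set $x_1=3\theta/(2\beta)$ and $\hat\rho=\Gamma\rho\,\mathbf 1\{x>x_1\}$. For $x\le x_1$ and small $\sigma$ we have $\beta\Gamma\rho(x)\le7\theta x/8$. So for every $x$,

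$$
e^{\beta\Gamma\rho}\le e^{\beta\hat\rho}+\big(e^{7\theta x/8}-1\big).
$$

By (A3), the last bracket has expectation at most $14e^{-\theta^2/2}$. Absorb $\tilde v$ into the Gibbs average, and use $\ln(A+B)\le\ln A+B$ for $A\ge1$, $B\ge0$. Replacing $\Gamma\rho$ by $\hat\rho$ for all units then costs at most $C\omega$ per spin. By Step 3 we may now replace $\sum_\mu\tilde v$ by a copy of $H$ that is independent of $W$.

### 6. The strongly activated units

Let $\kappa=\Gamma(1+\varepsilon)^2$. List the numbers $x_1(1+\varepsilon)^j$, $j\ge0$, that do not exceed $\kappa M\sqrt N$ as $g_1>\dots>g_L$. For a fixed term of the sequence, $L=O(\ln N)$.

If $x>x_1$, put $\tau_0=\min(x,M\sqrt N)\ge x_1\ge1$. Then $\hat\rho=\Gamma(\tau_0+\varepsilon)x-\Gamma\tau_0^2/2$. Some $g_l$ lies in $[\Gamma(\tau_0+\varepsilon),\kappa\tau_0]$, and for it $\hat\rho\le g_lx-g_l^2/(2\kappa^2)$. The partition function is therefore at most

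$$
\sum_{\tau}\exp\beta\Big(X(\tau)-\theta\|\tau\|_1-\frac{|\tau|^2}{2\kappa^2}\Big), \tag{A4}
$$

where each $\tau_\mu$, $\mu>k$, ranges over $\{0,\pm g_1,\dots,\pm g_L\}$, and

$$
X(\tau)=\frac1\beta\ln\sum_s\exp\beta\Big(H+N\sum_{j\le k}r_jm_j+\sum_{\mu>k}\tau_\mu h_\mu\Big).
$$

We bound (A4) by nested fractional moments, as for the generalized random energy model [20], although the terms here do not have its independence structure.

Fix the *type* of $\tau$, that is, the number $k_l$ of coordinates of modulus $g_l$ for each $l$. A vector of this type is a list $j_1,\dots,j_L$ of disjoint signed sets of units. There are at most $n_l=2^{k_l}\binom P{k_l}$ choices for $j_l$. Let $\mathcal F_0$ be generated by $H$ and the first $k$ patterns. Given $j_1,\dots,j_l$, let $\mathcal F_l$ also contain the patterns in these sets. Define

$$
X_l=\mathbb E[X(\tau)\mid\mathcal F_l],\qquad Y_l=\frac1\beta\ln\sum_{j_{l+1},\dots,j_L}e^{\beta X(\tau)} .
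$$

By symmetry of the weights, $X_l$ does not depend on $j_{l+1},\dots,j_L$. Flipping one weight of a unit in $j_l$ changes $X_l$ by at most $2g_l/\sqrt N$. The bounded-differences inequality [18] gives

$$
\mathbb E\big[e^{\lambda(X_l-X_{l-1})}\mid\mathcal F_{l-1}\big]\le e^{\lambda^2k_lg_l^2/2}. \tag{A5}
$$

Choose $\lambda_l=\varepsilon+\theta/g_l$ and $\lambda_{L+1}=\beta$. Since $g_L=x_1$, we have $\varepsilon\le\lambda_1\le\dots\le\lambda_{L+1}$ for small $\sigma$. We claim that, for $0<\lambda\le\lambda_{l+1}$,

$$
\mathbb E[e^{\lambda Y_l}\mid\mathcal F_l]\le e^{\lambda(X_l+B_l)},\qquad B_l=\sum_{i>l}\Big(\frac{\ln n_i}{\lambda_i}+\frac{\lambda_ik_ig_i^2}2\Big). \tag{A6}
$$

This is an equality at $l=L$. Suppose that it holds at $l$. Since $\lambda_l\le\beta$, we have $e^{\lambda_lY_{l-1}}\le\sum_{j_l}e^{\lambda_lY_l}$. Condition each term on its own $\mathcal F_l$, then apply (A6) and (A5). This proves (A6) at $l-1$ for $\lambda=\lambda_l$. Jensen's inequality extends it to smaller $\lambda$.

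The binomial theorem gives $n_lu^{k_l}\le e^{2Pu}$ for $u>0$. Take $u=e^{-(\lambda_lg_l)^2/2}$, where $\lambda_lg_l=\theta+\varepsilon g_l$. Then

$$
B_0\le\sum_l\lambda_lk_lg_l^2+\frac{2N\omega}\varepsilon\sum_le^{-\theta\varepsilon g_l}\le\theta\|\tau\|_1+\varepsilon|\tau|^2+\frac{CN\omega}\varepsilon .
$$

The last sum is bounded because $(1+\varepsilon)^j\ge1+j\varepsilon$ and $\theta\varepsilon^2x_1\ge1$. The term $\theta\|\tau\|_1$, which is the gain from choosing which units to activate, cancels the threshold cost in (A4).

### 7. End of the proof

Put $t=\tau/\sqrt N$. The variable $X_0$ has mean $N\mathcal P_N(y_{(r,t)})$. By Gaussian concentration and bounded differences, it is sub-Gaussian with variance proxy $CN$. There are at most $(P+1)^L=e^{O(\ln^2N)}$ types. Apply (A6) with $l=0$ and $\lambda=N^{-1/2}$, and sum over types using $\lambda\le\beta$. This gives

$$
\mathbb E\Lambda^M(r)\le\sup_{\|t\|_\infty\le\kappa M}\Big[\mathcal P_N(y_{(r,t)})-\Big(\frac1{2\kappa^2}-\varepsilon\Big)|t|^2\Big]+o(1).
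$$

The functions $\mathcal P_N$ are 1-Lipschitz in the law of $y$ for the Wasserstein distance $W_1$. So the supremum can be restricted to $|t|\le3$. Laws of bounded variance form a precompact set for $W_1$, so on them $\mathcal P_N\to\mathcal P$ uniformly. Finally, replace $t$ by $t/\kappa$ and use $\kappa\to1$. ∎

## Appendix B: Properties of the effective glass

We use the Parisi formula with independent, identically distributed fields. See [21] and [10, Theorem 14.5.1], and [22] for mixtures with odd terms. For $\beta<\infty$ and polynomial $\xi$, it reads as follows.

Choose $0=q_0\le\dots\le q_{K+1}=1$ and $0<\zeta_0<\dots<\zeta_K<1$. Start from $\Phi_{K+1}(x)=\ln2\cosh x$ and set

$$
\Phi_j(x)=\frac1{\zeta_j}\ln\mathbb E\exp\zeta_j\Phi_{j+1}\Big(x+\beta z\sqrt{\xi'(q_{j+1})-\xi'(q_j)}\Big),
$$

$$
\varphi(y)=\frac1\beta\,\mathbb E\,\Phi_0\big(\beta y+\beta\sqrt{a_1}\,z\big)-\frac\beta2\sum_j\zeta_j\int_{q_j}^{q_{j+1}}q\,\xi''(q)\,dq .
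$$

Then $\mathcal P(y)=\inf\mathbb E\varphi(y)$, the infimum being over all these choices.

Call $\varphi$ a *trial function* if it is even, convex, 1-Lipschitz and concave as a function of $y^2$, and if $\mathcal P(y)\le\mathbb E\varphi(y)$ for all symmetric $y$.

**Lemma B1.** *For every $\xi$ and every $\beta\le\infty$, $\mathcal P(y)$ is the infimum of $\mathbb E\varphi(y)$ over trial functions. If $\beta<\infty$, they can be chosen so that $\varphi'$ is concave on $[0,\infty)$ and $\varphi'(y)=\mathbb E\tanh\beta(y+Z)$ for some real random variable $Z$.*

*Proof.* First let $\xi$ be a polynomial and $\beta<\infty$. The Ruelle cascade representation [22, Chapter 2] writes $\beta\varphi(y)$ as $\mathbb E\ln(Ae^{\beta y}+Be^{-\beta y})$ plus a constant, with random $A,B>0$. This gives the formula for $\varphi'$, convexity and the Lipschitz bound.

For concavity (compare [13]), each step of the recursion solves $\partial_s\Phi=\frac12(\Phi''+\zeta\Phi'^2)$, with $\zeta=0$ for the final average. The function $\psi=\Phi'''$ is bounded and odd, and it solves

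$$
\partial_s\psi=\tfrac12\psi''+\zeta\Phi'\psi'+3\zeta\Phi''\psi ,
$$

an equation with bounded coefficients. Initially $\psi\le0$ on $[0,\infty)$, and the maximum principle preserves this. So $\varphi'$ is concave there, and $\varphi'(y)/y$ is nonincreasing. This is concavity in $y^2$.

In general, removing terms of total weight $\delta$ from $\xi$ lowers $\mathcal P_N$ by an amount between $0$ and $\sqrt{2\delta\ln2}$. Replacing $\beta=\infty$ by a finite $B$ raises it by an amount between $0$ and $(\ln2)/B$. Both bounds are uniform in $y$ and $N$. So the limit exists, and the lemma follows after adding small constants to the functions above. ∎

It follows that $p$ is concave in $t^2$. Jensen's inequality and the bound $\mathbb E\max H\le NJ\sqrt{2\ln2}$ give

$$
\mathcal P(y_t)\le p(|t|),\qquad p(t)\ge T\ln2\cosh(t/T),\qquad p(0)\le T\ln2+J\sqrt{2\ln2}. \tag{B1}
$$

The limit $\bar p$ is convex in $t$ and concave in $t^2$. It is therefore differentiable at every $t\ne0$, with $\bar p'(t)\le\chi t$ for $t>0$. It is also differentiable at $0$ if $\chi<\infty$.

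**Lemma B2.** *For every $\xi$ with $J>0$ and every $\beta\le\infty$,*

$$
p(t)\le p(0)+\frac{\sqrt{2\ln2}}{J}\,\frac{t^2}2 .
$$

*Proof.* By continuity we may assume that $\beta<\infty$ and that $\xi$ is a polynomial with positive coefficients $\mathbf a=(a_1,\dots,a_K)$. Write $G(\mathbf a)=p(0)$. The Parisi formula is differentiable in these coefficients [22, Chapter 3], with

$$
\partial_kG=\frac\beta2\Big(1-\int q^k\,\nu(dq)\Big)
$$

for a probability measure $\nu$ on $[0,1]$ that does not depend on $k$. Thus $\partial_1G\le\partial_kG$, and

$$
J^2\,\partial_1G\le\sum_ka_k\,\partial_kG=\frac12\frac{d}{d\lambda}G(\lambda^2\mathbf a)\Big|_{\lambda=1}\le\frac{J\sqrt{2\ln2}}2 .
$$

The last step uses the bound on $\mathbb E\max H$. So increasing $a_1$ by $t^2$ raises $G$ by at most $t^2\sqrt{2\ln2}/(2J)$.

This increase is the same as adding Gaussian fields of variance $t^2$. By Taylor expansion at each site, replacing them by fields $\pm t$ costs $O(\beta^2|t|^3)$. The inequality thus holds to leading order as $t\to0$. Concavity in $t^2$ extends it to all $t$. ∎

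## Appendix C: Derivation of the phase diagram for a generic prior

Put $\mathcal S(t)=\mathcal P(y_t)-|t|^2/2$. By (B1), $\mathcal S(t)\le p(|t|)-|t|^2/2$. Vectors with $|t|>3$ have $\mathcal S(t)\le p(0)-1$ and play no role below. Proposition A with $k=0$ gives

$$
f_N\big(\max_\mu|m_\mu|\le M\big)\le\sup_{\|t\|_\infty\le M}\mathcal S(t)+o(1). \tag{C1}
$$

Next, $U(\sqrt Nm)\le Nm^2/2+O(\sqrt N)$, and $m^2/2=rm-r^2/2+(m-r)^2/2$. Cover a set $Q\subset[-1,1]^k$ by a fine finite net of points $r\in Q$, and apply Proposition A at each of them. We obtain

$$
f_N\big((m_1,\dots,m_k)\in Q\big)\le\sup_{(t_1,\dots,t_k)\in Q}\mathcal S(t)+o(1). \tag{C2}
$$

In the other direction, convexity and the third property in (1) give

$$
U(\sqrt Nm)\ge N(rm-r^2/2)-o(N) \tag{C3}
$$

as $N\to\infty$, uniformly in $|m|\le1$ and $r\ge0$.

### 1. Proof of Theorem 1

The upper bound is (C1) with $M=1$. For the lower bound, let $r\in[0,1]$ maximize $p(r)-r^2/2$. By (C3) and Proposition A,

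$$
f_N\ge\Lambda(r)-r^2/2-o(1)\ge p(r)-r^2/2-o(1).\qquad∎
$$

### 2. Proof of Theorem 2

Write $F=\max_t[\bar p(t)-t^2/2]$.

*Part (a).* For $|t|\le3$ we have $\mathcal S(t)\le\bar p(0)-(1-\chi)|t|^2/2+o(1)$. Also $f_N\ge\bar p(0)-o(1)$ by Proposition A. So (C2) gives, for $0<\delta\le1$,

$$
f_N\big(\max_\mu|m_\mu|\ge\delta\big)\le f_N-(1-\chi)\delta^2/2+o(1). \tag{C4}
$$

This does not use the third property in (1).

The slope of $\bar p$ as a function of $t^2$ is at most $\chi/2<1/2$. Hence $\bar p(\sqrt{r^2+|t|^2})-|t|^2/2\le\bar p(r)$, and Proposition A gives $\Lambda(r)=\bar p(r)+o(1)$ for every real $r$.

Let $\Lambda(r;I)$ be the same quantity with the sum restricted to $m_1\in I$. Take $m=\bar p'(r)$ and $\delta>0$. For small $\gamma>0$,

$$
\Lambda\big(r;(m+\delta,\infty)\big)\le\Lambda(r+\gamma)-\gamma(m+\delta)\le\bar p(r)-\gamma\delta/2+o(1).
$$

The same holds below $m-\delta$. So $\Lambda(r;I)=\bar p(r)+o(1)$ for $I=[m-\delta,m+\delta]$. Removing the tilt,

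$$
\big|\Lambda(0;I)-(\bar p(r)-rm)\big|\le|r|\delta+o(1).
$$

The upper bound on $\Lambda(0;I)$ contained here holds for every pair $(r,m)$. Every $m\in[0,1)$ equals $\bar p'(r)$ for some $r\ge0$, because $\bar p'$ is continuous and $\bar p(r)\ge|r|$.

The first unit contributes $Nm_1^2/2+o(N)$ when $m_1\ge0$. Covering $[m,m']$ by short intervals, we get $f_N(m\le m_1\le m')=\max_{[m,m']}\mathcal L+o(1)$. Finally, $m=\bar p'(r)$ implies $r\ge m/\chi$. Hence $\mathcal L'(m)=m-r<0$ for almost every $m\in(0,1)$, and $\mathcal L$ is strictly decreasing.

*Part (b).* Now $F>\bar p(0)$, so $m_*>0$ and $\bar p'(m_*)=m_*$. It suffices to prove the assertions along a further subsequence of any given subsequence.

Choose trial functions whose values at $m_*$ tend to $\bar p(m_*)$, and pass to a locally uniform limit $\varphi$. Then $\varphi\ge\bar p$, with equality at $m_*$. As a concave function of $y^2$, $\varphi$ must therefore have slope $1/2$ at $m_*^2$. It follows that

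$$
D(y):=F+\frac{y^2}2-\varphi(y)\ge0,\qquad \mathcal S(t)\le F-\mathbb ED(y_t)+o(1) \tag{C5}
$$

uniformly in $|t|\le3$. Since $\varphi$ is Lipschitz, $D(y)\to\infty$ as $|y|\to\infty$.

There is $c_0>0$ such that $\mathcal S(t)\le F-c_0+o(1)$ for $|t|\le c_0$. If $c_0\le|t|\le3$ and $\|t\|_\infty$ is small enough, the Berry–Esseen theorem bounds $\mathbb ED(y_t)$ below by a positive constant. By (C1) and Theorem 1, the sequence retrieves.

Proposition A also gives $\Lambda(r)\le F+r^2/2+o(1)$ for all $r$, with equality up to $o(1)$ at $r=m_*$. Use the tilting argument of part (a) with $\gamma=\delta$. The configurations with $|m_1-m_*|>\delta$ contribute at most $F+m_*^2/2-\delta^2/2+o(1)$ to $\Lambda(m_*)$. So those with $|m_1-m_*|\le\delta$ carry all of $\Lambda(m_*)$, and (C3) completes the proof.

*Part (c).* Use the trial functions of Lemma B1. Their derivatives are holomorphic and bounded by $1$ on the strip $|\operatorname{Im}y|<\pi/(4\beta)$. As $\bar\beta<\infty$, the limit $\varphi'$ is real analytic. It is also bounded, concave on $[0,\infty)$ and nonzero at $m_*$. It cannot be linear on an interval, so $\varphi'(y)/y$ is strictly decreasing.

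Thus $\varphi$ is *strictly* concave in $y^2$, and the rest of the proof uses only this fact. It implies that $D$ vanishes only at $\pm m_*$. In particular $m_*$ is unique, because $\bar p(t)-t^2/2\le F-D(t)$.

Suppose that $\mathbb ED(y_t)\to0$ along vectors with $|t|\le3$. Then $|y_t|\to m_*$ in probability. All moments converge as well, since the $y_t$ are uniformly sub-Gaussian. From

$$
\mathbb Ey_t^2=|t|^2,\qquad\mathbb Ey_t^4=3|t|^4-2\sum_jt_j^4,
$$

we get $|t|\to m_*$ and $\sum_jt_j^4\to m_*^4$. Hence $\|t\|_\infty\to m_*$. By (C5), for each $\delta>0$ there is therefore $c>0$ such that $\mathcal S(t)\le F-c+o(1)$ whenever $t$ is at distance at least $\delta$ from all the vectors $\pm m_*e_j$.

Let $\delta<m_*/2$. A configuration outside the pure states falls into one of three cases:

- $\max_\mu|m_\mu|\le m_*-\delta$;
- $|m_\mu|\ge m_*+\delta$ for some $\mu$;
- $|m_\mu|\ge\delta$ and $|m_\nu|\ge\delta$ for some $\mu\ne\nu$.

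Apply (C1) to the first case and (C2) to the others. Each set has free energy at most $F-c+o(1)$. ∎

### 3. Proof of Theorem 3

We may again pass to subsequences. If $J$ has a finite limit greater than $\sqrt{2\ln2}$, Lemma B2 gives $\chi<1$ on every regular subsequence, and Theorem 2(a) applies.

If $J\to\infty$, replace $(U,\beta)$ by $(2U/J,\ \beta J/2)$. This multiplies all free energies by $2/J$, preserves the first two properties in (1), and makes the new $J$ equal to $2$. Lemma B2 and (C4) then apply.

Under the second hypothesis, (B1) gives $F\ge T\ln2+\Delta_T>\bar p(0)$. Since $\bar p(t)\le\bar p(0)+\chi t^2/2$, this forces $\chi>1$. ∎

## Appendix D: Specializing to rectified potentials

### 1. The Hermite spectrum

Let $u_\eta(h)=(h+\eta)_+^2/2$. Equation (2) follows from $\int_0^\infty x^4e^{-|\eta|x}dx=24|\eta|^{-5}$. Define

$$
R(y)=\ln\int_0^\infty e^{y\tau-\tau^2/2}d\tau-\frac{y_+^2}2,\qquad E(h)=R\big(\sqrt\beta(h+\eta)\big)-R\big(\sqrt\beta\,\eta\big).
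$$

Then $U=u_\eta+TE+\text{const}$, and the middle term is absent at $T=0$.

The usual bounds on the Mills ratio give $0\le R'(y)\le C/(1+|y|)$, and $R'(y)=|y|^{-1}+O(|y|^{-3})$ as $y\to-\infty$. Hence $E(h)=h/|\eta|+O((1+h^2)/\eta^2)$ for $|h|\le|\eta|/2$. For all $h$ we have $|E(h)|\le C\ln(2+\beta+|\eta|+|h|)$. Therefore

$$
T\,\Big\|E(z)-\frac z{|\eta|}\Big\|_2\le\frac{CT}{\eta^2}+CTe^{-\eta^2/20}\ln(2+\beta)=o\Big(\frac T{|\eta|}+\sigma_\eta\Big).
$$

For the last equality, treat $\beta\le e^{\eta^2}$ and $\beta>e^{\eta^2}$ separately.

The function $u_\eta$ is supported on a set of vanishing Gaussian measure. By Cauchy–Schwarz, each fixed Hermite coefficient of $u_\eta$ is $o(\sigma_\eta)$. Under the hypotheses of Proposition 4 we conclude that $\sigma\to0$ and

$$
a_1\to b^2,\qquad a_k\to0\ \text{ for each }k\ge2,\qquad\sum_{k\ge2}a_k\to g^2. \tag{D1}
$$

### 2. Proof of Proposition 4

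Write $H=\sqrt{a_1}\sum_iz_is_i+\tilde H$, where $\tilde H$ has mixture $\tilde\xi(q)=\xi(q)-a_1q$. For $\lambda\le\beta$, lower the inverse temperature to $\lambda$ and apply Jensen's inequality to $\tilde H$. This gives

$$
\mathcal P(y)\le\frac1\lambda\mathbb E\ln2\cosh\lambda(y+\sqrt{a_1}z)+\frac{\lambda\tilde\xi(1)}2 . \tag{D2}
$$

These bounds define trial functions that converge to $\varphi_\lambda$. The function $\varphi_\lambda''$ is even, analytic, log-concave and integrable, so it is strictly decreasing on $[0,\infty)$. Hence $\varphi_\lambda$ is strictly concave in $y^2$.

If $g=0$, then $\tilde H$ contributes $o(1)$, and $\bar p=\lim_{\lambda\uparrow\bar\beta}\varphi_\lambda$. For $\bar\beta=\infty$ this limit is $\mathbb E|t+bz|$, which is also strictly concave in $t^2$.

Let $g>0$. Since $b$ is finite, $T/|\eta|=O(\sigma_\eta)$, so $\bar\beta=\infty$. Put $Y=t+bz$ and $\Sigma(\lambda)=\mathbb E\,S(\tanh\lambda Y)$. Then

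$$
\partial_\lambda\varphi_\lambda(t)=-\frac{\Sigma(\lambda)}{\lambda^2}+\frac{g^2}2 .
$$

Since $\Sigma$ is nonincreasing, there is a unique minimizer $\lambda=\lambda(t)$. It is continuous in $t$ and satisfies $\Sigma(\lambda)=\lambda^2g^2/2$. We prove the matching lower bound at this $\lambda$.

Given the total fields, consider the product measure whose means are $\tanh(\lambda\times\text{field})$. By the law of large numbers, with probability tending to one there are at least $e^{N(\Sigma-\delta)}$ configurations with field energy at least $N(\mathbb E[Y\tanh\lambda Y]-\delta)$. Select among them, greedily, a family whose pairwise overlaps lie in $[-1+\delta,1-\delta]$. This loses a factor $e^{Nc(\delta)}$, with $c(\delta)\to0$ as $\delta\to0$.

On this family the off-diagonal covariances of $\tilde H$ are at most $N\tilde\xi(1-\delta)$, and $\tilde\xi(1-\delta)\to0$ by (D1). Compare with independent Gaussians by the Sudakov–Fernique inequality, and let $\delta\to0$. We obtain

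$$
\bar p(t)\ge\mathbb E[Y\tanh\lambda Y]+g\sqrt{2\Sigma}=\mathbb E[Y\tanh\lambda Y]+\frac\Sigma\lambda+\frac{\lambda g^2}2=\varphi_\lambda(t).
$$

Together with (D2), this proves the formula for $\bar p$. The value $\chi=\varphi''_{\lambda(0)}(0)$ follows from

$$
\varphi_{\lambda(t)}(t)-\varphi_{\lambda(t)}(0)\le\bar p(t)-\bar p(0)\le\varphi_{\lambda(0)}(t)-\varphi_{\lambda(0)}(0). \tag{D3}
$$

In every case we have found a limit of trial functions that touches $\bar p$ at $m_*$ and is strictly concave in $y^2$. The proof of Theorem 2(c) then gives pure retrieval. ∎

### 3. Proofs of Theorems 5 and 6

If $a=\infty$, then $\alpha\sigma^2\to\infty$ and Theorem 3 applies. Assume that $a<\infty$.

*Theorem 5.* Here $b=0$ and $g^2=2a\ln2$. If $a=0$, then $\bar p(t)=|t|$ and $m_*=1$. Otherwise $\chi=\lambda_0=\sqrt{2\ln2}/g=a^{-1/2}$. For $a<1$, the two stationarity conditions are $m_*=\tanh\lambda m_*$ and $S(m_*)=\lambda^2g^2/2$. Eliminating $\lambda$ gives the stated equation. Its right side decreases strictly from $1$ to $0$.

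*Theorem 6(i).* Here $g=0$ and $\beta b=\sqrt a\,x_T$. So $\bar p=\varphi_\beta$ and $\chi=\beta\,\mathbb E\,\mathrm{sech}^2(\sqrt a\,x_Tz)$. This is strictly decreasing in $a$ and equals $1$ at $a=1$. The equation for the overlap is $\bar p'(m)=m$.

*Theorem 6(ii).* We have $U(h)-U(0)=T\ln\mathbb E\cosh(hZ/|\eta|)$, where $Z$ has density proportional to $\exp(-|Z|-TZ^2/(2\eta^2))$. Thus $\mathbb EZ^2\to2$. Expand for $|h|\le|\eta|/2$, and use $0\le U(h)-U(0)\le h^2/2$ elsewhere. This gives

$$
U(z)=\frac T{\eta^2}(z^2-1)+o(\eta^{-2})\quad\text{in }L^2 .
$$

So $\xi(q)\to aq^2/2$ uniformly, and $\bar p$ is the free energy of the SK model in a field.

Its susceptibility follows from known results (see also [25]). The Parisi measure is unique, and the Parisi functional and its field derivatives are continuous in the measure [23]. The argument of (D3) therefore gives $\chi=\varphi''(0)$, where $\varphi$ is the functional at the zero-field Parisi measure.

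If $\beta^2a\le1$, that measure is $\delta_0$ and $\chi=\beta$. If $\beta^2a>1$, its support is an interval $[0,q_*]$ with $q_*>0$ [24]. On the support the self-consistency equation $Q(q)=q$ holds, where $Q(q)$ is the mean square magnetization at level $q$ and $Q'(0)=a\,\varphi''(0)^2$ [23]. Hence $\chi=a^{-1/2}$.

In both cases $\chi=\min(\beta,a^{-1/2})$. Since $\beta>1$, Theorem 2 completes the proof. ∎
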